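\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hv}{\hat{v}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\hu}{\hat{u}}
\newcommand{\bv}{\overline{v}}
\newcommand{\bg}{\overline{\gamma}}
\newcommand{\br}{\overline{r}}
\newcommand{\bt}{\overline{\theta}}

\title{A One-Swap Analysis of the Two Stage Mechanism
for Selling Random Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dahlin and Jain designed a two stage auction, with explicit payments,
in which a renewable generator sells its random output to buyers who
each want one unit. Their main theorem says that the auction is
efficient, and is individually rational and incentive compatible in
expectation. We give a short, self-contained proof. A counting argument
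shows that two equally large sets of buyers can swap one pair without
losing total welfare, whatever the output. This identifies the best
selection that omits a given winner. One formula for marginal welfare
then handles all three cases of the payment rule together. Ties are
allowed. We assume that a buyer's loss from curtailment, true or
reported, is nonnegative. The original proof uses this tacitly, and we
show that the theorem fails if it is dropped.
\end{abstract}

\section{Introduction}

A wind or solar generator that sells a day ahead makes commitments
before it knows its output. It must choose which load serving entities
(LSEs) to commit to, and later which of them to curtail. Both choices
depend on values and costs that only the LSEs know.

Several mechanisms address uncertainty of this kind. In \cite{ieong},
the ideas of Vickrey, Clarke and Groves (VCG)
\cite{vickrey,clarke,groves} are adapted to general two stage stochastic
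optimization. In \cite{tang}, the strategic parties are generators, who
report their output distributions. In \cite{dakhil}, divisible power is
sold to LSEs whose shortfall penalties are known. Dahlin and Jain
\cite{dj} treat LSEs that want one unit each and whose values and
shortfall costs are both private. Their mechanism, {\tt SVCG-RANDOM}, is
the subject of this paper.

The VCG principle alone does not prove their theorem. A winner's
payments are read from a table that involves at most one rejected LSE.
One must therefore show that, when a winner is removed, it is optimal to
keep the other winners and admit at most one newcomer. In \cite{dj} this
is argued by substituting LSEs rank by rank, reordering them, and
bounding the contributions of the surplus ones through a chain of
inequalities. That comparison is written out for selections disjoint
from the optimal one. Expected payoffs are then computed separately in
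three cases.

General theory offers another route. The generator's problem can be
recast as an assignment of LSEs to ranks. One can then follow chains of
displaced bidders, as is done for position auctions in \cite{aggarwal},
or invoke the exchange property of assignment valuations. That property
is the defining axiom of valuated matroids \cite{dress} and of
M$^\natural$-concave functions \cite{ms}; see the survey \cite{murota}.

In this paper we borrow the form of the exchange inequality from that
theory, but prove it directly. Given two selections of equal size, we
swap the $k$th LSE that belongs only to the first with the $k$th LSE
that belongs only to the second. A single count shows that total welfare
does not fall, at any output level. No assignment model, alternating
path, induction or convexity is needed, and the selections may overlap.
We also reduce the payment table to one identity, which replaces the
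three payoff computations.

These two steps are the simplification; the theorem itself is due to
\cite{dj}. Padding with dummy bidders and applying an exchange
inequality at an optimum are standard devices (for the latter, compare
\cite[proof of Theorem~3.8]{murota}), and the closing step is the
argument of Clarke and Groves. The proof relies on no cited result.

\section{Preliminaries}

\subsection{The Setting}

The model is that of \cite{dj}. The output $W$ takes values in
$\{0,\dots,\overline{w}\}$, with known probabilities $p_w=\Pr(W=w)$.
Each of $N$ LSEs has a private type $(v_i,c_i)$, where $v_i$ is its
value for one unit and $c_i$ is its cost if a promised unit is not
delivered. Its loss from curtailment is thus $\gamma_i=v_i+c_i$.

A \emph{plan} consists of a set $S$ of LSEs selected in stage 1 and, for
each $w$, a set $D_w\subseteq S$ of exactly
$(|S|-w)_+=\max(|S|-w,0)$ LSEs deselected in stage 2 if $W=w$. The
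utility of LSE $i$ is
\[
u_i=v_i\mathbf{1}\{i\in S\}-\gamma_i\mathbf{1}\{i\in D_w\},
\]
and social welfare is $\sum_i u_i$. We write $S+j$ for $S\cup\{j\}$ and
$S-i$ for $S\setminus\{i\}$.

\subsection{Mechanism Design}

LSE $i$ bids $(\hv_i,\hat{c}_i)$. Let $\hg_i$ and $\hu_i$ denote
$\gamma_i$ and $u_i$ computed from this bid. Types and bids range over
the real pairs with
\begin{equation}\label{nonneg}
\gamma_i\geq 0,\qquad \hg_i\geq 0.
\end{equation}
This includes all nonnegative values and costs.

A mechanism maps the bids to a plan and to payments. LSE $i$ pays
$t_i^d$ a day ahead and receives $t_i^r(w)$ in real time. Its net
payment is $t_i=t_i^d-t_i^r(w)$ and its payoff is $\pi_i=u_i-t_i$. All
expectations are over $W$.

The mechanism is \emph{incentive compatible (IC) in expectation} if, for
every $i$ and all bids of the others, the truthful bid maximizes
$\E[\pi_i]$. It is \emph{individually rational (IR) in expectation} if
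the truthful bid always gives $\E[\pi_i]\geq0$. It is \emph{efficient}
if, under truthful bids, its plan maximizes expected social welfare.

\section{The Generator's Problem}

Fix the bids. Rank the members of a selection $S$ by nonincreasing
$\hg$, with rank 1 the highest. At output $w$, reported welfare is
maximized by serving the first $w$ members and deselecting the rest. Let
$Q(S,w)$ be the resulting minimum cost, the sum of $\hg$ over the
deselected LSEs, and put
\begin{align*}
SW(S,w)&=\sum_{j\in S}\hv_j-Q(S,w),\\
V(S)&=\E[SW(S,W)].
\end{align*}
The generator selects a set $\I$ maximizing $V$ and deselects by rank.
This plan maximizes $\E[\sum_j\hu_j]$ over all plans, and the maximum is
$V(\I)$. Here and below, ties may be broken in any way in stage 1.

Let $g_w(S)$ be the $w$th largest $\hg$ in $S$, with $g_0(S)=\infty$ and
$g_w(S)=0$ for $w>|S|$. For $j\notin S$,
\begin{equation}\label{marg}
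SW(S+j,w)-SW(S,w)=\hv_j-\min(\hg_j,g_w(S)).
\end{equation}
Indeed, if $1\leq w\leq|S|$, adding $j$ causes one extra deselection,
that of the lower ranked of $j$ and the $w$th member of $S$. If $w=0$,
the extra deselection is $j$ itself. If $w>|S|$ there is none, and the
minimum is $0$ by \eqref{nonneg}.

\section{Stochastic VCG Mechanism for Selling Random Power}

The {\tt SVCG-RANDOM} mechanism of \cite{dj} uses the plan just
described. LSEs outside $\I$ neither pay nor receive anything. Let
$n=|\I|$, let $\hg_{(k)}$ be the reported loss at rank $k$ in $\I$, and
fix $i\in\I$, of rank $r$. For $j\notin\I$ define
\begin{equation}\label{theta}
\begin{split}
\theta_j=\hv_j-\hg_jp_0
&-\sum_{w=1}^{r-1}p_w\min(\hg_{(w)},\hg_j)\\
&-\sum_{w=r}^{n-1}p_w\min(\hg_{(w+1)},\hg_j).
\end{split}
\end{equation}
Let $\bt=\max_{j\notin\I}\theta_j$, read as $-\infty$ if no LSE is
rejected. If $\bt>0$, let $j(i)$ attain this maximum, put
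$\bv=\hv_{j(i)}$ and $\bg=\hg_{j(i)}$, and let $\br$ be the rank of
$j(i)$ in $\I-i+j(i)$. Table~\ref{pay} gives the payments of LSE $i$.

\begin{table}[htbp]
\centering
\caption{Payments of the LSE $i\in\I$ of rank $r$, from \cite{dj}}
\label{pay}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|ll|}
\hline
Case & $t_i^d$ & \multicolumn{2}{c|}{$t_i^r(w)$}\\
\hline
 & & $0$ & $w<r$\\
1. $\bt\leq0$ & $0$ & $-\hg_{(w+1)}$ & $r\leq w<n$\\
 & & $0$ & $w\geq n$\\
\hline
 & & $\bg$ & $w<r$\\
2. $\bt>0$, $\br>r$ & $\bv$ & $\bg-\hg_{(w+1)}$ & $r\leq w<\br$\\
 & & $0$ & $w\geq\br$\\
\hline
 & & $\bg$ & $w<\br$\\
3. $\bt>0$, $\br\leq r$ & $\bv$ & $\hg_{(w)}$ & $\br\leq w<r$\\
 & & $0$ & $w\geq r$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[Dahlin and Jain]\label{main}
For types and bids satisfying \eqref{nonneg}, {\tt SVCG-RANDOM} is
efficient, IR in expectation and IC in expectation.
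\end{theorem}

Condition \eqref{nonneg} is not displayed in \cite{dj}, but the proof of
Lemma~2 there uses it when it drops cost terms from an upper bound. The
following example, which plays no part in our proof, shows that the
condition cannot be omitted.

\textit{Example 1}: Let $N=3$ and $p_0=p_2=1/2$, with all true and
reported values zero. Take $\gamma_1=9$, $\hg_2=2$ and $\hg_3=-10$. For
$\hg_1>0$, the best selection of at most two LSEs is $\{3\}$, with
$V=5$, while $V(\{1,2,3\})=9-\hg_1/2$. So a truthful LSE 1 is rejected
and earns $0$. By bidding $\hg_1=4$ it is selected at rank 1, under
Case 1, and earns $-9/2+10/2>0$ in expectation. Hence IC fails if
negative losses may be bid.

\section{Proof of Theorem \ref{main}}

Subsection A finds a best selection that omits a given winner, by way of
two lemmas proved in the Appendix. Subsection B deduces the theorem.

\subsection{The Selection $\I^{-i}$}

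\begin{lemma}\label{swap}
Let $|A|=|B|$. List $A\setminus B$ as $a_1,\dots,a_m$ and
$B\setminus A$ as $b_1,\dots,b_m$, each in rank order. For
$1\leq k\leq m$ put $A'=A-a_k+b_k$ and $B'=B-b_k+a_k$. Then, for every
$w$,
\[
SW(A,w)+SW(B,w)\leq SW(A',w)+SW(B',w).
\]
\end{lemma}

For $i\in\I$ of rank $r$, abbreviate $g_w=g_w(\I-i)$, so that
\begin{equation}\label{g}
g_w=\begin{cases}
\infty, & w=0,\\
\hg_{(w)}, & 1\leq w<r,\\
\hg_{(w+1)}, & r\leq w<n,\\
0, & w\geq n.
\end{cases}
\end{equation}
Then \eqref{theta} is the expectation of \eqref{marg} with $S=\I-i$:
\begin{equation}\label{thetaV}
\theta_j=V(\I-i+j)-V(\I-i).
\end{equation}
Define $\I^{-i}=\I-i$ if $\bt\leq0$, and $\I^{-i}=\I-i+j(i)$ otherwise.
For any LSE $i$, let $V^{-i}=\max\{V(J):i\notin J\}$. This number does
not depend on the bid of $i$.

\begin{lemma}\label{remove}
Under \eqref{nonneg}, $V(\I^{-i})=V^{-i}$ for every $i\in\I$.
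\end{lemma}

\subsection{Proof of Theorem \ref{main}}

Efficiency holds by the choice of plan. Now take arbitrary bids, and let
$i\in\I$ have rank $r$. In Case 1 set $\bv=\bg=0$ and $\br=n$. In every
case, $\min(\bg,g_w)$ equals $\bg$ for $w<\br$ and $g_w$ for $w\geq\br$.
So by \eqref{g} the whole of Table~\ref{pay} reads
\[
t_i^d=\bv,\qquad
t_i^r(w)=\min(\bg,g_w)-
\begin{cases}0,&w<r,\\ g_w,&w\geq r.\end{cases}
\]
Likewise, $\min(\hg_i,g_w)$ equals $\hg_i$ for $w<r$ and $g_w$ for
$w\geq r$. Since $\hu_i=\hv_i-\hg_i\mathbf{1}\{w<r\}$, we get
\begin{align*}
\hu_i-t_i
&=[\hv_i-\min(\hg_i,g_w)]-[\bv-\min(\bg,g_w)]\\
&=SW(\I,w)-SW(\I^{-i},w),
\end{align*}
because by \eqref{marg} the two brackets are the gains of $\I$ and of
$\I^{-i}$ over $\I-i$. Taking expectations and using Lemma~\ref{remove},
\begin{equation}\label{pivot}
\E[\hu_i-t_i]=V(\I)-V^{-i}\geq0.
\end{equation}
This also holds for $i\notin\I$, where both sides of the equality are
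zero. A truthful LSE has $\hu_i=u_i$, so \eqref{pivot} is IR.

Substituting $V(\I)=\E[\sum_j\hu_j]$ in \eqref{pivot} gives, for every
bid of LSE $i$,
\[
\E[\pi_i]=\E\Big[u_i+\sum_{j\neq i}\hu_j\Big]-V^{-i}.
\]
The bid of $i$ does not affect $V^{-i}$, and it affects the first term
only through the plan. When $i$ is truthful, the generator maximizes
exactly that term over all plans. This is IC. \hfill$\blacksquare$

\section{Conclusions}

With unit demands and nonnegative curtailment losses, the theorem of
Dahlin and Jain follows from one swap and one formula for marginal
welfare. The proof also explains their table. At each output level, a
truthful winner earns what it adds to the welfare of the other winners,
less what its replacement, if any, would have added. The assumptions in
\cite{dj} that the $\hg_j$ are distinct and that $j(i)$ is unique are
not needed.

\appendices

\section{Proof of Lemma \ref{swap}}

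The $\hv$ terms on the two sides agree. Let $X$ and $Y$ be the sets
deselected from $A$ and $B$, each consisting of the $(|A|-w)_+$ lowest
ranked members. Since $Q$ is a minimum, it suffices to find subsets of
$A'$ and $B'$ of this same size, with the same combined cost as $X$ and
$Y$.

If $a_k\notin X$ and $b_k\notin Y$, use $X$ and $Y$. If $a_k\in X$ and
$b_k\in Y$, use $X-a_k+b_k$ and $Y-b_k+a_k$. Otherwise, by symmetry,
$a_k\in X$ and $b_k\notin Y$. Then $X$ contains all of $a_k,\dots,a_m$,
while $Y$ contains none of $b_1,\dots,b_k$. So $X$ has more members
outside $A\cap B$ than $Y$ does. As $|X|=|Y|$, some $e\in A\cap B$ lies
in $Y$ but not in $X$. Use $X-a_k+e$ and $Y-e+a_k$.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{remove}}

Let $J$ be any selection omitting $i$. By \eqref{marg} and
\eqref{nonneg}, adding a dummy LSE with $\hv=\hg=0$ to a set does not
change $V$. Pad the smaller of $\I$ and $J$ with dummies, obtaining
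$A\supseteq\I$ and $B\supseteq J$ of equal size. Since
$i\in A\setminus B$, Lemma~\ref{swap} pairs it with some
$b\in B\setminus A$, the same for all $w$. Taking expectations,
\[
V(\I)+V(J)\leq V(A-i+b)+V(B-b+i).
\]
The last term is at most $V(\I)$, because $\I$ is optimal. Hence
$V(J)\leq V(A-i+b)$. Without its dummies, $A-i+b$ is either $\I-i$, or
$\I-i+b$ with $b\notin\I$. By \eqref{thetaV},
\[
V(J)\leq V(\I-i)+\max(0,\bt)=V(\I^{-i}).
\]
Since $\I^{-i}$ itself omits $i$, the lemma follows.
\hfill$\blacksquare$

\end{document}
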